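# Proofs that resist compression: Variable-free libraries in groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aksenov, Bodnia, Freedman and Mulligan model mathematics by strings and macros. They argue, from complexity assumptions, that most formal proofs cannot be shortened by any system of definitions. We extend their model from strings to proofs. A *library* is a list of nested definitions and reusable lemmas, all without variables, over a finitely presented group. We prove unconditional exponential lower bounds for libraries in three explicit groups. In the first, libraries shorten the exponentially long proofs of certain short equations by at most a squared logarithm. In the second, a subgroup of a right-angled Artin group, compressed equations can be decided in polynomial time, yet some need exponential libraries. The third has the same Cayley graph as a product of two free groups. By contrast, in products of free groups and in groups of polynomial growth, every true compressed equation has a polynomial library. So polynomial growth suffices for proofs in a group to compress, but no property of the unlabelled Cayley graph characterizes when they do. The hard equations of the second group acquire short proofs if we add one generator, or allow lemmas with variables and hypotheses.

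## 1. Introduction

A theorem can be short, and true for an obvious reason, while every attempt to shorten its proof by naming repeated parts fails. This paper gives a method for proving that this happens.

Naming repeated parts often works very well. In the group $\langle a,b\mid bab^{-1}=a^2\rangle$, the element $b^nab^{-n}$ commutes with $a$. A direct verification applies the relation about $2^n$ times. But define $a_0:=a$ and $a_{k+1}:=a_ka_k$. Each lemma $ba_kb^{-1}=a_{k+1}$ follows from two uses of the previous one, and the whole proof needs $O(n)$ citations. This is place notation applied to a proof.

Aksenov, Bodnia, Freedman and Mulligan [ABFM] propose that compression of this kind is what separates human mathematics from the rest of formal mathematics; see also [BDF]. Their theorems concern the lengths of monoid elements when named strings, or *macros*, are added to the generators. They suggest that polynomial versus exponential growth is the dividing line. They argue that some proofs resist all definitions by appealing to complexity conjectures [ABFM, §4.4].

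We study proofs directly. The axioms are the relations of a finitely presented group, and the theorems are equations. Definitions and lemmas may be nested and reused freely. Like the macros of [ABFM], they have no variables. We call a group *compressible* if every true equation that is short with definitions also has a short proof with definitions and lemmas.

Our main tool bounds the number of citations in any such proof by a linear-algebraic invariant, the *width* (Theorem 1). It has three applications.

- Certain explicit equations have proofs of exponential length $\ell$, and every library still needs $\Omega(\ell/\log^2\ell)$ citations (Theorem 2).
- A group with five generators and six relations is not compressible, although its Dehn function is at most cubic and its compressed word problem is in P (Theorem 3).
- A group with the Cayley graph of a product of two free groups is not compressible (Theorem 4).

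Groups of polynomial growth and products of free groups are compressible (Theorems 6 and 7). Hence two groups can have the same Cayley graph while one has polynomial libraries and the other needs exponential ones. Theorem 5 identifies what the model lacks in the second example: a new primitive, or variables.

The ingredients have precedents. We extract an algebraic computation from a proof, as in feasible interpolation [Kr97], using Fox derivatives [Fo]. The width extends Nisan's rank bound for noncommutative branching programs [Ni], and the palindromes in Theorem 2 are his example. Nisan works in a graded free algebra. Here definitions may be arbitrarily long and may cancel, and the main point is that such a word still costs only one unit of width. Proof length has been related to Dehn functions and distortion in [Kr03, Ca], and compressed words in groups are treated in [Lo]. To our knowledge, no superpolynomial lower bound for these proofs was known in a group with polynomial Dehn function and compressed word problem in P.

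Section 2 sets up the model and proves the lower bounds. Section 3 shows how to get around one of them. Section 4 compares the method with earlier ones, and Section 5 lists open questions. Appendix A contains the upper bounds.

## 2. Library Models

Fix a finite presentation of a group, with relations written as equations. The *primitives* are the generators and their formal inverses. A *token* is a primitive or a previously defined symbol. A *library* is a finite list of entries of two kinds.

- A *definition* $X:=w$ introduces a new token for a word $w$ in earlier tokens.
- A *lemma* is an equation $u=v$ between words in tokens, with a chain $u=u_0,\dots,u_k=v$.

Each step of a chain does one of three things. It inserts or deletes an adjacent inverse pair of primitives; or it folds or unfolds a definition; or it replaces one side of a relation or earlier lemma by the other side. A step of the last kind is a *citation*. The *size* of a library is its total number of tokens and steps.

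A *statement* is a list of definitions followed by an equation. Its *wrapped length* is its number of tokens. Unfolding all definitions gives its *expansion*. We write $X^{-1}$ for the token defined by reversing and inverting the definitions of $X$; this at most doubles wrapped length.

A library *proves* a statement if it contains its definitions and has its equation as a lemma. The *flat length* of a true statement is the least number of citations in a proof with only one lemma. This is the usual area of a relation. The group is *compressible* if all true statements of wrapped length $s$ have libraries of size $s^{O(1)}$. This does not depend on the finite presentation (Appendix A).

Table 1 summarizes the results.

| Group | Statements | Flat length | Smallest library | Theorem |
|---|---|---|---|---|
| polynomial growth | all true ones of wrapped length $s$ | $2^{O(s)}$ | $s^{O(1)}$ | 6 |
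| product of free groups | all true ones of wrapped length $s$ | $2^{O(s)}$ | $s^{O(1)}$ | 7 |
| $G_1$ | explicit, $4n+4$ primitives | $O(n^22^n)$ | $\ge 2^n-1$ | 2 |
| $G_2$ | explicit, wrapped length $O(n)$ | $2^{O(n)}$ | $\Theta(2^n)$ | 3, 5 |
| $G_3$ | explicit, wrapped length $O(n)$ | $2^{O(n)}$ | $\ge 3^n-1$ | 4 |

*Table 1. The upper bounds count everything written. The lower bounds count citations only, so definitions are free of charge.*

### 2.1. Width

Let $Q$ be a free group of finite rank. We regard elements of $\mathbb C[Q]$ as finitely supported functions on reduced words. For a reduced word $u$, define

$$(\partial_u c)(w)=\begin{cases}c(uw)&\text{if the concatenation }uw\text{ is reduced},\\0&\text{otherwise.}\end{cases}$$

Thus $\partial_u$ keeps the words that begin with $u$ and removes that prefix. For a letter $x$, the operator $\partial_x\partial_u$ equals $\partial_{ux}$ if $ux$ is reduced, and is zero otherwise.

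A *module* is a finite-dimensional vector space $M$ with a linear operator $\partial_x$ for each letter $x$, including inverse letters. Put $\partial M=\sum_x\partial_xM$ and

$$\operatorname{wd}(M)=\max\{\dim (M'/\partial M') : M'\subseteq M\text{ a submodule}\}.$$

The *width* $\operatorname{wd}(c)$ of $c\in\mathbb C[Q]$ is the width of the module spanned by all $\partial_uc$.

Width dominates Nisan's rank. Suppose $c=\sum C_{uv}\,uv$, summed over positive words $u,v$ of length $n$. Let $M'$ be generated by the elements $\partial_uc=\sum_vC_{uv}v$. Then $\partial M'$ is supported on words shorter than $n$, so

$$\operatorname{wd}(c)\ge\operatorname{rank}C. \tag{1}$$

Now let $\Gamma=\langle A\mid R\rangle$ be finitely presented, and suppose $B\subseteq A$ freely generates a free subgroup $H$. Adjoin a letter that commutes with $H$:

$$\Gamma^t=\langle A,t\mid R,\ t\beta=\beta t\ \ (\beta\in B)\rangle .$$

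Let $\pi:\Gamma\to Q$ be a homomorphism. Any choice of scalars $D(\beta)\in\mathbb C$, for $\beta\in B$, extends uniquely to a map $D:H\to\mathbb C[Q]$ satisfying $D(hh')=D(h)+\pi(h)D(h')$. If $g_i,k_i\in H$ and $\pi(k_i)=1$, then

$$D\Big(\prod_i g_ik_ig_i^{-1}\Big)=\sum_i\pi(g_i)D(k_i). \tag{2}$$

**Theorem 1 (Width bounds the number of citations).** *Let $\Gamma,H,\pi,D$ be as above, and let $w$ be a word in $A^{\pm1}$ representing $h\in H$. Then $tw=wt$ holds in $\Gamma^t$. Every library with a lemma that expands to this equation has at least $\operatorname{wd}(D(h))-1$ citations.*

*Proof.* The equation holds because $t$ commutes with $H$.

**Step 1: each true equation has a value in $\mathbb C[Q]$.** For a word $p$ in tokens, let $\bar p\in\Gamma$ be the element obtained by expanding $p$ and setting $t=1$. Let $\delta$ be the Fox derivative with respect to $t$. It is the map from the free group on $A\cup\{t\}$ to $\mathbb C[\Gamma]$ given by

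$$\delta(pq)=\delta(p)+\bar p\,\delta(q),\qquad \delta(t)=1,\qquad \delta(\alpha)=0\quad(\alpha\in A).$$

Apply it to words in tokens by expanding them. Call $\delta(u)-\delta(v)$ the *defect* of the equation $u=v$. Relations in $R$ have defect $0$. The relation $t\beta=\beta t$ has defect $1-\beta$, and the target has defect $1-h$.

A step that is not a citation leaves $\delta$ unchanged. A citation $plq\to prq$ has $\bar l=\bar r$, so

$$\delta(plq)-\delta(prq)=\bar p\,\big(\delta(l)-\delta(r)\big).$$

Hence all defects of true equations lie in the span of the elements $g-g\beta$, with $g\in\Gamma$ and $\beta\in B$.

Since $B$ is a free basis of $H$, the edges $(g,g\beta)$ form a forest. The elements $g-g\beta$ are therefore linearly independent. Define a linear map on their span by $\nu(g-g\beta)=\pi(g)D(\beta)$. It satisfies $\nu(gf)=\pi(g)\nu(f)$. The identity $1-kk'=(1-k)+k(1-k')$ then gives $\nu(1-k)=D(k)$ for all $k\in H$.

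The *value* of an equation is $\nu$ of its defect. Relations have scalar values, and the target has value $D(h)$. The value of a lemma is a sum with one term $\pm gc$ for each citation in its chain, where $g\in Q$ and $c$ is the value of the cited equation.

**Step 2: width is subadditive.** Let $M\subseteq M^+$ be modules. Let $M'\subseteq M^+$ be a submodule, with image $M''$ in $M^+/M$. The kernel of $M'/\partial M'\to M''/\partial M''$ is a quotient of $(M'\cap M)/\partial(M'\cap M)$. Therefore

$$\operatorname{wd}(M^+)\le\operatorname{wd}(M)+\operatorname{wd}(M^+/M).$$

**Step 3: a translation adds at most one to the width.** Let $M\subseteq\mathbb C[Q]$ be a module, let $c\in M$, and let $g=x_1\cdots x_\ell$ be any reduced word. Let $M^+$ be generated by $M$ and $gc$. We show that $\operatorname{wd}(M^+/M)\le1$.

Suppose a reduced word $u$ is not a prefix of $g$. Then the reduced form $u'$ of $g^{-1}u$ has the same last letter as $u$. So $uv$ is reduced exactly when $u'v$ is, and

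$$\partial_u(gc)=\partial_{u'}c\in M.$$

Thus $M^+/M$ is spanned by the classes of $\partial_{x_1\cdots x_i}(gc)$ for $0\le i\le\ell$. It is a quotient of the module $P$ with basis $f_0,\dots,f_\ell$ in which $\partial_{x_{i+1}}f_i=f_{i+1}$ for $i<\ell$, and every other $\partial_xf_i$ is zero.

Take a nonzero submodule of $P$, and let $j$ be the least index occurring in any of its elements. Applying $\partial_{x_{j+1}},\partial_{x_{j+2}},\dots$ in turn to such an element gives elements with least indices $j+1,\dots,\ell$. So the submodule is the span of $f_j,\dots,f_\ell$, and $f_j$ generates it. Every submodule of $M^+/M$ therefore has one generator, which proves the claim.

**Step 4: counting.** Start with the module $\mathbb C\cdot1$. It has width $1$ and contains the values of all relations. Go through the citations in order, adjoining the term $gc$ of each. The value of every completed lemma lies in the current module, so Steps 2 and 3 apply each time. After all $k$ citations, we have a module of width at most $k+1$ containing $D(h)$. ∎

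**Remark 1.** Boolean reasoning does not help. Consider a quantifier-free proof of $tw=wt$ using any sound propositional rules. Its axioms are the relations, definitions of constants, and closed instances of the group laws and of reflexivity, symmetry, transitivity and congruence. These are Horn clauses with at most two premises. An equation that follows from them propositionally follows by forward chaining, using each clause at most once. Each use is a lemma with at most two citations. So the proof contains at least $(\operatorname{wd}(D(h))-1)/2$ axiom instances.

### 2.2. Three Groups That Resist Compression

The first example looks much like the one in the introduction, but here libraries save almost nothing. Write $F(\cdots)$ for a free group.

Let $\Gamma_0$ have generators $x,y,a,r_x,r_y$. Its six relations say that $r_x,r_y$ each commute with $x$ and $y$, and that

$$r_xar_x^{-1}=xax^{-1},\qquad r_yar_y^{-1}=yay^{-1}.$$

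Write $s_x=xr_x$ and $s_y=yr_y$. Form $\Gamma_1$ by adjoining $b$ with

$$bs_x=s_xb,\qquad bs_y=s_yb,\qquad bab^{-1}=s_xas_x^{-1}\,s_yas_y^{-1}.$$

Let $G_1=\Gamma_1^t$ with $B=\{x,y,a\}$. It has seven generators and twelve relations.

**Theorem 2 (Palindromes give almost no compression).** *In $G_1$, the equation*

$$t\,b^nab^{-n}=b^nab^{-n}\,t$$

*is true and has flat length $\ell_n=O(n^22^n)$. Every library proving it has at least $2^n-1$ citations, and hence $\Omega(\ell_n/\log^2\ell_n)$ citations.*

*Proof.* **Step 1: $B$ is a free basis.** We have $\Gamma_0=H\rtimes F(r_x,r_y)$ with $H=F(x,y,a)$. Let $Q=F(x,y)$. For $g\in Q$, conjugation by $s_x$ sends $gag^{-1}$ to $(xgx)a(xgx)^{-1}$, and similarly for $s_y$. For a reduced word $u\in Q$, let $s_u$ be the same word in $s_x,s_y$, and let $\tilde u$ be $u$ written backwards. Then

$$s_uas_u^{-1}=(u\tilde u)\,a\,(u\tilde u)^{-1}. \tag{3}$$

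The words $u\tilde u$ are reduced and distinct. So the elements (3) are distinct members of the free basis $\{gag^{-1}:g\in Q\}$ of the normal closure of $a$ in $H$. Also $s_x,s_y$ project to a basis of $F(r_x,r_y)$. Hence $s_x,s_y,a$ freely generate a free group.

The substitution fixing $s_x,s_y$ and sending $a$ to $s_xas_x^{-1}s_yas_y^{-1}$ has an image of rank three, as one sees by abelianizing. It is therefore injective. So $\Gamma_1$ is an HNN extension of $\Gamma_0$, and $H$ embeds in it.

**Step 2: lower bound.** By induction,

$$b^nab^{-n}=\prod_{u\in\{x,y\}^n}s_uas_u^{-1},$$

with the factors in lexicographic order. By (3) this lies in $H$. Let $\pi:\Gamma_1\to Q$ fix $x,y$ and kill the other generators; all relations are respected. Take $D(a)=1$ and $D(x)=D(y)=0$. By (2),

$$D(b^nab^{-n})=\sum_{u\in\{x,y\}^n}u\tilde u .$$

Its matrix in (1) is a permutation matrix of size $2^n$. Theorem 1 gives the bound.

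**Step 3: flat length.** Put $w_0=a$ and $w_{k+1}=s_xw_ks_x^{-1}s_yw_ks_y^{-1}$. The word $w_k$ has length $O(2^k)$. Rewriting $bw_kb^{-1}$ as $w_{k+1}$ takes $O(2^k)$ citations.

Let $A_k$ be the cost of rewriting $w_k$ as the product of the right sides of (3), a word of length $O(k2^k)$. Moving $r_x$ or $r_y$ across that word costs one citation per letter. So $A_{k+1}\le2A_k+O((k+1)2^k)$, and $A_n=O(n^22^n)$. Moving $t$ across costs a further $O(n2^n)$. Finally, $\ell_n\ge2^n-1$ by Step 2, which gives the last assertion. ∎

One might suspect that $G_1$ simply has a hard word problem. The next example has an easy one. Let

$$\Gamma_2=\langle x,y,a,r\mid rx=xr,\ ry=yr,\ rar^{-1}=yay^{-1}\rangle,$$

and let $G_2=\Gamma_2^t$ with $B=\{x,y,a\}$. Write $u=x^2ax^{-2}$ and $c=yr$. Let $E_n$ be the statement

$$tW_n=W_nt,\qquad W_n=(uc)^{2^n}c^{-2^n},$$

with the powers defined by repeated squaring. Its wrapped length is $O(n)$.

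**Theorem 3 (An easy group needs exponential libraries).** *The group $G_2$ has the following properties.*

1. *A true equation with $\ell$ primitives has flat length $O(\ell^3)$.*
2. *It embeds in a right-angled Artin group, and the truth of a statement is decidable in time polynomial in its wrapped length.*
3. *$E_n$ is true, and every library proving it has at least $2^n-1$ citations.*

*Proof.* We have $\Gamma_2=H\rtimes\langle r\rangle$ and $G_2=H\rtimes F(r,t)$, where $H=F(x,y,a)$.

**Flat length.** Move the letters of $H$ to the left, one at a time. Each crosses at most $\ell$ letters $r^{\pm1},t^{\pm1}$. The letters $x^{\pm1},y^{\pm1}$ do not change, while $a^{\pm1}$ becomes $y^ja^{\pm1}y^{-j}$ with $|j|\le\ell$. Each crossing costs $O(\ell)$ citations. Free reduction finishes the proof.

**Decision.** Replace the generator $y$ by $\sigma=y^{-1}r$. The relations of $\Gamma_2$ become $[x,r]=[r,\sigma]=[\sigma,a]=1$. So $\Gamma_2\times F(z,t)$ is a right-angled Artin group. Map $G_2$ into it by

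$$h\mapsto(h,1)\quad(h\in H),\qquad r\mapsto(r,z),\qquad t\mapsto(1,t). \tag{4}$$

The second coordinate has kernel $H$, on which the first is injective. So (4) is an embedding. In a fixed right-angled Artin group, equality of words given by nested definitions is decidable in polynomial time [LS].

**Lower bound.** With $N=2^n$,

$$W_n=\prod_{j=0}^{N-1}c^juc^{-j}=\prod_{j=0}^{N-1}(y^jx^2y^j)\,a\,(y^jx^2y^j)^{-1}\in H.$$

Let $\pi:\Gamma_2\to F(x,y)$ kill $a$ and $r$. Take $D(a)=1$ and $D(x)=D(y)=0$. Then $D(W_n)=\sum_{j<N}y^jx^2y^j$, and $\partial_{y^jx}D(W_n)=xy^j$. The module $M'$ generated by these $N$ words has $\partial M'$ supported on powers of $y$. So $\dim M'/\partial M'\ge N$, and Theorem 1 applies. ∎

**Remark 2.** The group $G_2$ is a familiar one. Use the generators $xr,r,\sigma,a\sigma,z^{-1},tz^{-1}$ of the right-angled Artin group. The image of (4) is the kernel of the homomorphism sending each of them to $1\in\mathbb Z$. This is the Bestvina–Brady group [BB] of the suspension of a path with four vertices.

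Products of free monoids are the model of formal mathematics proposed in [ABFM]. Products of free groups turn out to be compressible (Theorem 7). We now relabel the squares of such a product so that compressibility is lost.

Let $\Gamma_3$ have $45$ *horizontal* generators $h(a,c,\kappa)$, where $a,c\in\mathbb Z/3$ and $\kappa\in\{0,1,2,+,-\}$. It also has three *vertical* generators $v_b$, $b\in\mathbb Z/3$. The relations are

$$v_b\,h(a,c,\kappa)=h(a+b,\ c+b^2,\ \kappa)\,v_{b-a}. \tag{5}$$

Let $G_3=\Gamma_3^t$, with $B$ the set of horizontal generators.

**Theorem 4 (The Cayley graph does not determine compressibility).** *The unlabelled Cayley complex of $G_3$ is isomorphic to that of the product of free groups of ranks $45$ and $4$. The product is compressible. In $G_3$ there are true statements of wrapped length $O(n)$ for which every library has at least $3^n-1$ citations.*

*Proof.* **Step 1: geometry.** Any two of the linear forms $a,\ b,\ a+b,\ b-a$ are independent over $\mathbb Z/3$. So prescribing either horizontal letter of (5), together with either vertical letter, determines exactly one relation. The link of the vertex in the presentation complex is therefore a complete bipartite graph. This holds for both $\Gamma_3$ and $G_3$.

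A square complex with such links has a product of two trees as its universal cover [BM, Wi]. For $G_3$ the trees have degrees $90$ and $8$, which proves the first assertion. For $\Gamma_3$ it shows that $B$ is a free basis of $H$. The second assertion is Theorem 7.

**Step 2: the statement.** Put $e_a=h(a,0,a)$ for $a\in\{0,1,2\}$, and define

$$U_0:=h(0,0,+)\,h(0,0,-)^{-1},\qquad U_{k+1}:=\prod_{a=0}^2e_aU_ke_a^{-1},\qquad w:=v_0^{\,n}\,U_{2n}\,v_0^{-n}.$$

The statement is $tw=wt$. After free reduction, $U_{2n}$ equals $\prod_u e_uU_0e_u^{-1}$. Here $u$ runs over $(\mathbb Z/3)^{2n}$ and $e_u=e_{u_1}\cdots e_{u_{2n}}$.

Let $Q=F(q_0,q_1,q_2)$. Let $\pi$ send $h(a,c,\kappa)$ to $q_\kappa$ when $\kappa\in\{0,1,2\}$, and kill all other generators. This respects (5). Put $\omega=e^{2\pi i/3}$, let $D(h(a,c,+))=\omega^c$, and let $D$ vanish on the other horizontal generators.

**Step 3: its value.** For $\mathbf b\in(\mathbb Z/3)^n$ write $V_{\mathbf b}=v_{b_n}\cdots v_{b_1}$. Applying (5) $n$ times gives

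$$V_{\mathbf b}\,h(a,0,\kappa)=h\Big(a+\sum_ib_i,\ \mathbf b\cdot\mathbf b,\ \kappa\Big)\,V_{T\mathbf b-a\mathbf 1}.$$

Here $\mathbf 1$ is the all-ones vector, $T=I-S$, and $(S\mathbf b)_i=\sum_{j<i}b_j$. This has two consequences.

First, $V_{\mathbf b}U_0V_{\mathbf b}^{-1}=h(\alpha,\mathbf b\cdot\mathbf b,+)\,h(\alpha,\mathbf b\cdot\mathbf b,-)^{-1}$, where $\alpha=\sum_ib_i$.

Second, $v_0^ne_u=e_u'V_{\mathbf b(u)}$, where $e'_u\in H$ has image $q_u=q_{u_1}\cdots q_{u_{2n}}$ in $Q$, and

$$\mathbf b(u)=-\sum_{i=1}^{2n}u_i\,T^{2n-i}\mathbf 1 .$$

So $w\in H$, and (2) gives

$$D(w)=\sum_u\omega^{\mathbf b(u)\cdot\mathbf b(u)}\,q_u .$$

**Step 4: its rank.** For $0\le j<n$, the first nonzero coordinate of $S^j\mathbf 1$ is in position $j+1$. Hence $\mathbf 1,T\mathbf 1,\dots,T^{n-1}\mathbf 1$ form a basis. Also $T$ is invertible. So $\mathbf b(u)=\mathbf p+\mathbf q$, where $\mathbf p$ and $\mathbf q$ are bijective linear functions of the first and second halves of $u$. The matrix in (1) has entries

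$$\omega^{\mathbf p\cdot\mathbf p}\;\omega^{2\mathbf p\cdot\mathbf q}\;\omega^{\mathbf q\cdot\mathbf q}.$$

Up to scaling rows and columns, this is the character table of $(\mathbb Z/3)^n$. It has rank $3^n$, and Theorem 1 applies. ∎

## 3. Interpreting the Lower Bounds

We proved $E_n$ for every $n$ in one displayed line. That argument must therefore use something libraries lack. Each of two familiar devices supplies it.

**Theorem 5 (A new primitive, or variables, gives an exponential saving).**

1. *Adjoin to $G_2$ a generator $z$ that commutes with $x,y,a,r$, and require that $t$ commute with $rz^{-1}$. No new equation between the old generators becomes true, and $E_n$ now has a library of size $O(n)$.*
2. *In $G_2$ itself, $E_n$ has a first-order proof with $O(n)$ definitions and lemmas of bounded size, if lemmas may be universally quantified implications between equations.*
3. *In $G_2$, the smallest variable-free library for $E_n$ has size $\Theta(2^n)$.*

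*Proof.* **A new primitive.** Put $\rho=rz^{-1}$. In the generators $x,y,a,\rho,z,t$, the new presentation is that of $\Gamma_2\times F(z,t)$. The map from $G_2$ is the embedding (4), so no new equations hold.

Let $d=y\rho$, so that $c=dz$. For $m=1,2,4,\dots,2^n$, prove

$$(uc)^m=(ud)^mz^m,\qquad c^m=d^mz^m,$$

together with the facts that $z^m$ and $t$ each commute with $(ud)^m$ and with $d^m$. Each doubling has bounded size. At the end, $W_n=(ud)^{2^n}d^{-2^n}$, which commutes with $t$.

**Variables.** Let $Y_k,R_k,C_k$ be the tokens for the $2^k$-th powers of $y,r,c$. Let $\mathcal H(p,q)$ be the following hypothesis: $p$ commutes with $t$ and $y$; $q$ commutes with $x$ and $y$; and $qaq^{-1}=pap^{-1}$. We prove three assertions for each $k$.

- $(\alpha_k)$ $C_k=Y_kR_k$, and $\mathcal H(Y_k,R_k)$ holds.
- $(\beta_k)$ Anything that commutes with $y$ commutes with $Y_k$.
- $(\gamma_k)$ If $\mathcal H(p,q)$, then $t$ commutes with $pq\,W_k\,(pq)^{-1}$.

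The cases $(\alpha_0)$ and $(\beta_0)$ are immediate. For $(\gamma_0)$, note that $pq\,u\,(pq)^{-1}=(px^2p)\,a\,(px^2p)^{-1}$. Clearly $(\beta_k)$ gives $(\beta_{k+1})$.

By $(\alpha_k)$ and $(\beta_k)$, the hypothesis $\mathcal H(p,q)$ implies

$$\mathcal H(pY_k,qR_k)\qquad\text{and}\qquad pq\,C_k=(pY_k)(qR_k).$$

Taking $(p,q)=(Y_k,R_k)$ gives $(\alpha_{k+1})$. Since $W_{k+1}=W_k\,C_kW_kC_k^{-1}$, two uses of $(\gamma_k)$ give $(\gamma_{k+1})$. Finally, $E_n$ is $(\gamma_n)$ at $p=q=1$.

**Without variables.** Instantiate the preceding proof. It uses $(\gamma_k)$ at $2^{n-k}$ pairs. Each pair costs two definitions and $O(k+1)$ further size, including the instances of $(\beta_k)$. The assertions $(\alpha_k)$ cost $O(n^2)$ in all. The total is $O\big(\sum_k(k+1)2^{n-k}\big)=O(2^n)$, matching Theorem 3. ∎

## 4. Discussion

### 4.1. Why groups?

A group presentation is a monoid presentation with extra cancellation rules. The authors of [ABFM] avoid groups because two very long macros can nearly cancel and so name any element cheaply. Our libraries may use this device without limit. Step 3 of Theorem 1 is what controls it: however long a word is, its prefixes form a single chain.

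### 4.2. Why earlier arguments do not suffice

Two arguments for incompressibility were already available. First, a library with $k$ citations unfolds to a flat proof with at most $2^k$ citations. Enormous area therefore forces long proofs; Bridson [Br] uses this idea for Andrews–Curtis moves. Second, finitely presented groups can simulate nondeterministic machines [SBR], and a compressible group has its word problem in NP. The time hierarchy theorem then gives incompressible groups.

Neither argument applies to $G_2$. The first gives only a linear bound, by Theorem 3(1), and the second is excluded by Theorem 3(2).

Large savings from quantified lemmas are also classical [St]. Theorem 5 exhibits an exponential saving even though the flat proof is only exponentially long, which is the range in which reuse alone might have sufficed.

### 4.3. What the model leaves out

Lemmas in Lean have variables and hypotheses, so our lower bounds do not apply to MathLib. Nor do they settle whether unsatisfiable Boolean formulas need long propositional proofs with definitions, the example raised in [ABFM, §4.4]. They show that naming and reusing fixed strings cannot account for all short, humanly evident proofs.

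## 5. Application and Outlook

In [ABFM, §5.2] the authors ask for a tractable form of compression stronger than local substitution. They also ask whether short proofs must pass through statements far from the original one. Theorem 5 gives an exact instance of each phenomenon. An agent searching only for variable-free definitions and lemmas needs $\Theta(2^n)$ steps to write a proof of $E_n$, however well it searches. An agent that may generalize a lemma, or enlarge the structure, can write an easily checked proof of size $O(n)$.

### 5.1. Some Open Questions

First, which finitely presented Bestvina–Brady groups are compressible?

Second, Theorem 1 needs a free quotient. Are there comparable bounds for groups without one, such as $SL_5(\mathbb Z)$ or Thompson's group $F$?

Finally, is there a group with polynomial Dehn function and compressed word problem in P that resists compression even when equational lemmas may contain variables?

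## References

[ABFM] V. Aksenov, E. Bodnia, M. H. Freedman, M. Mulligan, *Compression is all you need: Modeling mathematics*, arXiv:2603.20396.

[BB] M. Bestvina, N. Brady, *Morse theory and finiteness properties of groups*, Invent. Math. 129 (1997).

[BDF] M. Barkeshli, M. R. Douglas, M. H. Freedman, *Artificial intelligence and the structure of mathematics*, arXiv:2604.06107.

[BM] M. Burger, S. Mozes, *Lattices in product of trees*, Publ. Math. IHÉS 92 (2000).

[Br] M. R. Bridson, *The complexity of balanced presentations and the Andrews–Curtis conjecture*, arXiv:1504.04187.

[Ca] A. Carbone, *Cycling in proofs and feasibility*, Trans. Amer. Math. Soc. 352 (2000).

[Fo] R. H. Fox, *Free differential calculus I*, Ann. of Math. 57 (1953).

[Gr] M. Gromov, *Groups of polynomial growth and expanding maps*, Publ. Math. IHÉS 53 (1981).

[Je] A. Jeż, *Faster fully compressed pattern matching by recompression*, ACM Trans. Algorithms 11 (2015).

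[Kr97] J. Krajíček, *Interpolation theorems, lower bounds for proof systems, and independence results for bounded arithmetic*, J. Symbolic Logic 62 (1997).

[Kr03] J. Krajíček, *Dehn function and length of proofs*, Internat. J. Algebra Comput. 13 (2003).

[Lo] M. Lohrey, *The Compressed Word Problem for Groups*, Springer, 2014.

[LS] M. Lohrey, S. Schleimer, *Efficient computation in groups via compression*, CSR 2007.

[MMNV] J. Macdonald, A. Myasnikov, A. Nikolaev, S. Vassileva, *Logspace and compressed-word computations in nilpotent groups*, arXiv:1503.03888.

[Ni] N. Nisan, *Lower bounds for non-commutative computation*, STOC 1991.

[SBR] M. Sapir, J.-C. Birget, E. Rips, *Isoperimetric and isodiametric functions of groups*, Ann. of Math. 156 (2002).

[St] R. Statman, *Lower bounds on Herbrand's theorem*, Proc. Amer. Math. Soc. 75 (1979).

[Wi] D. T. Wise, *Complete square complexes*, Comment. Math. Helv. 82 (2007).

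## Appendix A. Additional Compression Theorems

These results supply the first two rows of Table 1. The corresponding decision problems are known to be in P [Lo, MMNV]. By Theorem 3, that alone does not give short libraries.

At polynomial cost, we may assume that every definition has at most two tokens on its right side and that the equation compares two tokens. A statement of wrapped length $s$ expands to at most $2^s$ primitives. The lemmas $XX^{-1}=1=X^{-1}X$ follow by induction through the definitions. We use two further tools, each of polynomial cost.

**Transport.** Suppose $g\alpha=\phi(\alpha)g$ has been proved for every primitive $\alpha$ in the expansion of $X$, where each $\phi(\alpha)$ is a token. Define $\phi(X)$ by copying the definitions of $X$ with $\phi(\alpha)$ in place of $\alpha$. Induction through the definitions proves $gX=\phi(X)g$.

**Place notation.** For a token $g$, let $g^{[m]}$ denote its $m$-th power, written as a product of repeated squares. These squares commute by transport. Binary addition then proves $g^{[m]}g^{[m']}=g^{[m+m']}$ in size polynomial in the number of digits. Negative exponents are handled by moving factors to the other side.

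Compressibility does not depend on the finite presentation. Translate a statement into a second presentation, prove it there, and translate the library back. Each relation becomes a lemma of fixed size. Transport with $g$ empty identifies each token with its double translation.

**Theorem 6 (Polynomial growth gives polynomial libraries).** *Every finitely generated group of polynomial growth is compressible.*

*Proof.* By Gromov's theorem [Gr], such a group has a torsion-free nilpotent subgroup of finite index. In particular, it is finitely presented.

**Step 1: finite index.** Suppose $K\le G$ has finite index and is compressible. Present $G$ using a presentation of $K$, a right transversal containing $1$, and relations $\tau\alpha=k\tau'$. There is one such relation for each representative $\tau$ and primitive $\alpha$, with $k$ a word over $K$.

For each token $X$ and each $\tau$, define a token $X_\tau$ over $K$ and prove $\tau X=X_\tau\tau'$. If $X:=YZ$ and $\tau Y=Y_\tau\tau_1$, take $X_\tau:=Y_\tau Z_{\tau_1}$. This reduces the statement to a true statement over $K$ of wrapped length $O(s)$.

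**Step 2: nilpotent groups.** Let $G$ be torsion-free nilpotent. We induct on Hirsch length, the trivial group being immediate. Write $G=K\rtimes\langle g\rangle$, and let $\phi$ be conjugation by $g$.

An element of word length $\ell$ has Mal'cev coordinates bounded by a polynomial in $\ell$ [MMNV]. So each $k\in K$ of length $2^{O(s)}$ in $G$ has a standard name $\langle k\rangle$ over $K$, of wrapped length $O(s)$.

For $|e|\le2^s$, we prove $g^{[e]}\alpha=\langle\phi^e(\alpha)\rangle g^{[e]}$ for all primitives $\alpha$ of $K$. The cases $e=\pm1$ have bounded size. Given the cases $e$ and $e'$, transport and place notation give $g^{[e+e']}\alpha=Yg^{[e+e']}$. Here $Y$ has wrapped length $O(s)$ over $K$. By the induction hypothesis, $Y=\langle\phi^{e+e'}(\alpha)\rangle$ has a polynomial library. Any required $e$ is reached in $O(s)$ such additions.

Now prove $X=\langle k_X\rangle g^{[e_X]}$ for each token of the statement in turn. For $X:=YZ$, transport $g^{[e_Y]}$ across $\langle k_Z\rangle$ and add the exponents. Then use the induction hypothesis to restore the standard name. Each token costs $s^{O(1)}$, and equal elements receive identical names. ∎

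**Theorem 7 (Products of free groups give polynomial libraries).** *Every direct product of finitely many free groups of finite rank is compressible.*

*Proof.* **Step 1: equal expansions.** Suppose tokens $U,V$ of total wrapped length $s$ expand to the same nonempty string. We prove $U=V$ by following Jeż's recompression [Je].

Call the primitives *letters*, the other tokens *blocks*, and their definitions *rules*. Each rule contains at most two blocks. Delete empty blocks, and arrange that $U,V$ occur in no rule. Alternate two operations on the common expansion.

- (a) Replace each maximal run $c^m$ by a new letter, defined as $c^{[m]}$.
- (b) Divide the letters into left and right letters. Replace each left letter followed by a right letter with a new letter, defined as their product.

Equal runs or pairs receive the same new letter. After (a), adjacent letters differ. A random division in (b) therefore replaces a quarter of the adjacent pairs on average. With suitable divisions, $O(s)$ rounds reduce the expansion to one letter.

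To perform an operation on the rules, process the blocks other than $U,V$ in order of definition. Write $X=\alpha X'\beta$ and substitute this into later rules. For (a), the words $\alpha,\beta$ are the initial and final maximal runs of $X$; if $X$ is a single run, remove it once. For (b), $\alpha$ is the first letter if it is a right letter, and $\beta$ is the last letter if it is a left letter. Otherwise they are empty. Delete $X'$ if it is empty.

Earlier blocks have already been processed, so $\alpha$ and $\beta$ appear explicitly in the rule for $X$. Afterwards, no run or pair to be replaced crosses the boundary of a block. The replacement can thus be made inside the rules.

Each operation adds at most four letters or powers to a rule. So rules have $O(s)$ symbols throughout, and exponents are at most $2^s$. Each change is proved by unfolding a rule, citing the lemmas for its blocks, merging powers by place notation, and folding. At the end, $U$ and $V$ are proved equal to the same letter, at polynomial total cost.

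**Step 2: free groups.** If a word has wrapped length $s$, then its free reduction, and every factor of that reduction, has wrapped length $s^{O(1)}$ [Lo]. For each token $X$, choose such a name $\hat X$ for its reduction.

We prove $X=\hat X$ by induction. If $X:=YZ$, there are tokens $p,q,r$ of polynomial wrapped length such that

$$\hat Y=pq,\qquad \hat Z=q^{-1}r,\qquad \hat X=pr$$

hold as equalities of expansions. Step 1 proves them, and $qq^{-1}=1$ gives $X=\hat X$. Equal elements have the same reduction, so one more use of Step 1 proves the statement.

**Step 3: direct products.** Suppose $G'$ and $G''$ are compressible. For each token $X$ over $G'\times G''$, define $X'$ and $X''$ by erasing the letters of the other factor. Two applications of transport prove $X'Y''=Y''X'$ for each pair of tokens. Induction through the definitions then gives $X=X'X''$. The statement splits into one true statement in each factor, and both have polynomial libraries. ∎
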